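\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Planar marginals and the limits of the\\ Shimizu--Ley--Swan inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the real line, Ley and Swan bounded the supremum distance to a power
exponential density by the square root of the Fisher information distance.
We determine how far this extends to the marginals of a density on $\R^n$,
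$n\ge3$, for radial targets $p\propto e^{-d|x|^\alpha}$, $\alpha\ge1$.
We construct densities arbitrarily close to $p$ in Fisher information whose
marginals of dimension three or more are all unbounded. In dimension two,
the marginals can be made unbounded on a given Borel set of planes if, and
only if, this set has logarithmic capacity zero. We identify the best
constant in an averaged inequality, for every distribution of the plane, up
to factors depending on $p$. For the Gaussian target and a uniformly
distributed plane, we find the exact upper bound on the mean height of the
marginal in terms of the Fisher information distance, with extremal
densities, and the optimal bound on the mean supremum distance up to a
factor $\sqrt\pi$.
\end{abstract}

\section{Introduction}

The generalized Fisher information distance
$\J(p,q)=\E_q[|\nabla\log(q/p)(X)|^2]$ has an advantage over relative
entropy: on the real line it controls densities pointwise. This was
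discovered by Shimizu \cite{Sh75} for the standard Gaussian target $\phi$.
Ley and Swan \cite[Corollary 5.1]{LS13} inserted a Dirac mass into Stein's
equation and obtained, under mild conditions on $q$,
\begin{equation}\label{eq:LS}
  \sup_{x\in\R}|q(x)-p(x)|\le\sqrt{\J(p,q)}
\end{equation}
for all targets $p\propto e^{-d|x|^\alpha}$ with $\alpha\ge1$. Such
inequalities turn limit theorems in Fisher information into local limit
theorems; see \cite{JB04,NN16}, and \cite[Proposition 2.4]{BCG14} for a
refinement.

Now let $q$ be a density on $\R^n$, and write $q_V$ for its marginal on a
subspace $V$. Projections do not increase $\J(\phi,\cdot)$ (see
\cite{Ca91}), so \eqref{eq:LS} takes care of every line $V$. The argument
goes no further. In the plane the solution of Stein's equation for a Dirac
mass is not locally square integrable, and a density with finite Fisher
information may be unbounded. One can still ask whether an inequality
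survives for most subspaces. We show that it does in dimension two, and in
no higher dimension.

For the Gaussian target and $n\ge3$, let
$M(q)=2\pi\int\|q_V\|_\infty\,dV$, the average being over all planes, so
that $M(\phi)=1$. We prove
\begin{equation}\label{eq:intro1}
  \J(\phi,q)\ge(n-2)\,\frac{(M(q)-1)^2}{M(q)},
\end{equation}
with equality for $q\propto|x|^{-a}\phi$, $0\le a<n-2$. With
$\Psi(t)=t/2+\sqrt{t+t^2/4}$, the counterpart of \eqref{eq:LS} reads
\begin{equation}\label{eq:intro2}
  2\pi\int\|q_V-\phi_V\|_\infty\,dV\le
  \sqrt\pi\;\Psi\Big(\frac{\J(\phi,q)}{n-2}\Big).
\end{equation}
The same examples show that, whatever $n$ and the positive value of
$\J(\phi,q)$, the factor $\sqrt\pi$ cannot be lowered below $1$. We then
ask how little averaging suffices. For all radial power exponential targets
with $\alpha\ge1$, the answer is governed by the logarithmic kernel on the
Grassmannian. A single circle of planes is enough, in any $\R^n$. The
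Borel sets of planes on which all marginals can be unbounded are exactly
those of logarithmic capacity zero, as in Beurling's theorem on Fourier
series \cite{Be40}.

The earlier bounds on multidimensional marginals that we know of rest on
other assumptions: independence \cite{RV15,LPP16}, log-concavity
\cite{EK08}, or boundedness of $q$ \cite{DPP16}. In the last case an
exceptional set of points has to be removed from each subspace. Closest to
our work is the method of Falconer \cite{Fa80} and of Peres and Schlag
\cite{PS00}, who obtain continuous marginals by integrating the Fourier
transform $\widetilde q$ over subspaces. For planes their $L^2$ criterion
requires $\int|\widetilde q(\xi)|^2(1+|\xi|)^{s-n}d\xi<\infty$ for some
$s>4$. Finite Fisher information does not imply this, as is seen by mixing
centered Gaussians of variances $4^{-j}$ with weights proportional to
$4^{-j}j^{-2}$. We exploit instead the fact that $q$ is a square, and
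discard the phase of the Fourier transform of $\sqrt q$. This device goes
back to the Hardy--Littlewood majorant property, and is a simpler relative
of the Fourier rearrangement of Lenzmann and Sok \cite{LeSo}. Its effect
here is to move the maxima of all marginals to the origin at once.

Section \ref{sec:maj} introduces these majorants. In Section
\ref{sec:gauss} we combine them with a Stein identity to prove
\eqref{eq:intro1} and \eqref{eq:intro2}. Section \ref{sec:const} gives
matching upper and lower bounds on the constant for an arbitrary
distribution of the plane. Section \ref{sec:appl} contains the description
of the exceptional sets and the counterexample in higher dimensions. Two
integrals are estimated in the Appendix.

\section{Marginals and Fourier majorants}\label{sec:maj}

Throughout, $n\ge3$ and $m=n-2$. We write $G$ for the set of
two-dimensional subspaces of $\R^n$, and $dV$ and $d\theta$ for the
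rotation invariant probability measures on $G$ and on the unit sphere. The
orthogonal projections onto $V$ and $V^\perp$ are $P_V$ and $Q_V$. For
$f\in L^1(\R^n)$ we set $f_V(y)=\int_{V^\perp}f(y+z)\,dz$, $y\in V$. The
norm $\|\cdot\|$ is that of $L^2(\R^n)$, and $\|\cdot\|_\infty$ is the
essential supremum. The map $V\mapsto\|f_V\|_\infty$ is lower
semicontinuous, being the supremum of the absolute values of the Gaussian
averages of $f_V$.

Our targets are the probability densities
\begin{equation}\label{eq:target}
  p(x)\propto e^{-d|x|^\alpha},\qquad x\in\R^n,\quad d>0,\quad\alpha\ge1.
\end{equation}
For a probability density $q$ we put
\[
  \J(p,q)=4\,\E_p\big[|\nabla\sqrt{q/p}\,|^2\big],\qquad
  I(q)=4\|\nabla\sqrt q\|^2,
\]
both being infinite unless $\sqrt q\in H^1_{\rm loc}$. With $u=\sqrt q$ we
have $\J(\phi,q)=\|2\nabla u+xu\|^2$. For real, compactly supported
$u\in H^1$, integration by parts gives
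\begin{equation}\label{eq:osc}
  \|2\nabla u+xu\|^2=4\|\nabla u\|^2+\|xu\|^2-2n\|u\|^2 .
\end{equation}
By cutting off and using Fatou's lemma, this extends to all real
$u\in L^2\cap H^1_{\rm loc}$, one side being finite exactly when the other
is. We shall also use Hardy's inequality,
\begin{equation}\label{eq:hardy}
  \int\frac{u^2}{|x|^2}\,dx\le\frac4{m^2}\|\nabla u\|^2,\qquad u\in H^1(\R^n).
\end{equation}

Let $\widetilde f(\xi)=\int e^{-ix\cdot\xi}f(x)\,dx$ for $f\in L^1$, and
let $\hat u$ be the unitary Fourier transform of $u\in L^2$, with the same
sign convention. The restriction of $\widetilde f$ to $V$ is the transform
of $f_V$. Hence
\begin{equation}\label{eq:inv}
  2\pi\|f_V\|_\infty\le\frac1{2\pi}\int_V|\widetilde f(\xi)|\,d\xi,
  \qquad V\in G,
\end{equation}
and $f_V$ has a continuous version if the right side is finite. For real
$u,v\in L^2$, Plancherel's theorem gives
\begin{equation}\label{eq:prod}
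  \widetilde{uv}(\xi)=\int\hat u(\eta+\xi)\,\overline{\hat v(\eta)}\,d\eta .
\end{equation}

\begin{definition}
The \emph{Fourier majorant} of a real function $u\in L^2$ is the function
$u^\sharp$ whose Fourier transform is $|\hat u|$. For a probability density
$q$ we write $q^\sharp=((\sqrt q)^\sharp)^2$ and
\[
  M(q)=2\pi\int_G\|q_V\|_\infty\,dV,\qquad N(q)=m\,\E_q\big[|X|^{-2}\big].
\]
\end{definition}

Since $|\hat u|$ is real and even, $u^\sharp$ is real, and $q^\sharp$ is
again a probability density.

\begin{lemma}\label{lem:maj}
If $I(q)<\infty$, then $I(q^\sharp)=I(q)$,
$\J(\phi,q^\sharp)\le\J(\phi,q)$, and
\begin{equation}\label{eq:sandwich}
  N(q)\le M(q)\le N(q^\sharp).
\end{equation}
\end{lemma}

\begin{proof}
Let $u=\sqrt q$. Plancherel's theorem gives
$\|\nabla u^\sharp\|=\|\nabla u\|$ and, when $xu\in L^2$,
\[
  \|xu^\sharp\|=\|\nabla|\hat u|\|\le\|\nabla\hat u\|=\|xu\|.
\]
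Replacing $u^\sharp$ by $|u^\sharp|=\sqrt{q^\sharp}$ changes neither of
these norms. The first two claims thus follow from \eqref{eq:osc}.

For $\eps>0$ let $k_{\eps,V}(x)=\eps^{-1}e^{-|P_Vx|^2/(2\eps)}$. Under $dV$
the ratio $|P_Vx|^2/|x|^2$ has the beta distribution with parameters
$(1,m/2)$. With $\lambda=|x|^2/(2\eps)$ we therefore have
\[
  \int_Gk_{\eps,V}(x)\,dV=
  \frac m{|x|^2}\int_0^1\lambda e^{-\lambda t}(1-t)^{m/2-1}dt .
\]
The last integral is continuous in $\lambda\ge0$ and tends to $1$ at
infinity, so it is bounded. By \eqref{eq:hardy} and dominated convergence,
\begin{equation}\label{eq:limit}
  \lim_{\eps\to0}\int_G\E_q[k_{\eps,V}(X)]\,dV=N(q),
\end{equation}
and likewise for $q^\sharp$. As
$\E_q[k_{\eps,V}(X)]\le2\pi\|q_V\|_\infty$, we get $N(q)\le M(q)$.

Next, \eqref{eq:prod} shows that
$|\widetilde q|\le\widetilde{q^\sharp}$ everywhere. By \eqref{eq:inv},
\[
  2\pi\|q_V\|_\infty\le\lim_{\eps\downarrow0}\frac1{2\pi}
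  \int_V\widetilde{q^\sharp}(\xi)\,e^{-\eps|\xi|^2/2}\,d\xi
  =\lim_{\eps\downarrow0}\E_{q^\sharp}[k_{\eps,V}(X)],
\]
and the limit is monotone. Integrating over $V$ gives
$M(q)\le N(q^\sharp)$.
\end{proof}

\begin{example}\label{ex:extremal}
For $a<m$ take $q_a\propto|x|^{-a}\phi(x)$. Under $q_a$ the variable
$|X|^2$ is chi-square with $n-a$ degrees of freedom, and
$\nabla\log(q_a/\phi)=-ax/|x|^2$. Hence
\[
  N(q_a)=\frac m{m-a},\qquad \J(\phi,q_a)=\frac{a^2}{m-a},\qquad
  I(q_a)=\frac{a^2}{m-a}+n+a .
\]
All planar marginals of $q_a$ are the same function of $|y|$. If this
function is nonincreasing, then \eqref{eq:limit} gives $M(q_a)=N(q_a)$.
This is the case for $a\ge0$, since $q_a$ itself is then nonincreasing in
$|x|$. It is the case for all $a<m$ if $n\ge4$, because the planar marginal
of a density $\rho(|x|^2)$ is proportional to
$\int_{|y|^2}^\infty\rho(s)(s-|y|^2)^{m/2-1}ds$.
\end{example}

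\section{Stein-type identities and the Gaussian target}\label{sec:gauss}

The multivariate form of the Stein operator of \cite{LS13} acts on vector
fields by $\mathcal T_pF={\rm div}(pF)/p$. We apply it to the field
$F(x)=x/|x|^2$, familiar from shrinkage estimation \cite{St81}, for which
$\mathcal T_\phi F=m|x|^{-2}-1$. This field is unbounded. It is therefore
essential to measure it in $L^2(q)$, as is done in
\cite[Theorem 3.1]{LS13}.

\begin{lemma}\label{lem:stein}
If $\J(\phi,q)<\infty$, then $m\,(N(q)-1)^2\le N(q)\,\J(\phi,q)$.
\end{lemma}

\begin{proof}
The identity $\int2u\nabla u\cdot F=-m\int u^2|x|^{-2}$ holds for
$u\in C_c^\infty(\R^n)$, and extends to $H^1$ by \eqref{eq:hardy}. For
$u=\sqrt q$ it reads
\[
  1-N(q)=\int uF\cdot(2\nabla u+xu)\,dx .
\]
Since $\|uF\|^2=N(q)/m$, the Cauchy--Schwarz inequality concludes.
\end{proof}

In another language, this is the classical ground state bound for the
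harmonic oscillator with an inverse square potential. It concerns only the
values of the marginals at the origin. Lemma \ref{lem:maj} transfers it to
their maxima at no cost.

\begin{theorem}\label{thm:height}
Let $q$ be a probability density on $\R^n$, $n\ge3$, with $I(q)<\infty$.
Then
\begin{equation}\label{eq:flat}
  \int_G\|q_V\|_\infty\,dV\le\frac{I(q)}{2\pi(n-2)},
\end{equation}
and the constant is optimal. Moreover
\begin{equation}\label{eq:curve}
  \J(\phi,q)\ge(n-2)\,\frac{(M(q)-1)^2}{M(q)} .
\end{equation}
Equality in \eqref{eq:curve} is attained for every prescribed value
$M(q)\ge1$ and, if $n\ge4$, for every prescribed value $M(q)>0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:maj} and \eqref{eq:hardy},
$M(q)\le N(q^\sharp)\le I(q)/m$, which is \eqref{eq:flat}. The constant is
optimal because $M(q_a)/I(q_a)\to1/m$ as $a\uparrow m$.

For \eqref{eq:curve} we may assume $\J(\phi,q)<\infty$. Apply Lemma
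\ref{lem:stein} to $q$ and to $q^\sharp$. It shows that the convex function
$t\mapsto m(t-1)^2/t$ is at most $\J(\phi,q)$ at both ends of the interval
$[N(q),N(q^\sharp)]$. This interval contains $M(q)$. Example
\ref{ex:extremal} supplies the cases of equality.
\end{proof}

We turn to the supremum distance itself, and write
\[
  D(q)=2\pi\int_G\|q_V-\phi_V\|_\infty\,dV,\qquad
  \Psi(t)=\frac t2+\sqrt{t+\frac{t^2}4}.
\]
The number $\Psi(t)$ is the nonnegative root of $\Psi^2=t(1+\Psi)$, and
$\max(\sqrt t,t)\le\Psi(t)\le\sqrt t+t$.

\begin{theorem}\label{thm:dist}
Let $n\ge3$ and $t\ge0$. Then
\[
  \Psi(t)\le\sup\big\{D(q):\J(\phi,q)=(n-2)t\big\}
  \le\min\big\{\sqrt\pi\,\Psi(t),\ \Psi(t)+2\big\}.
\]
\end{theorem}

\begin{proof}
Choose $a\in[0,m)$ with $a^2/(m-a)=mt$. Then
$D(q_a)\ge M(q_a)-1=\Psi(t)$, which is the lower bound. Now take any $q$
with $\J(\phi,q)=mt$. Lemmas \ref{lem:maj} and \ref{lem:stein} give
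\begin{equation}\label{eq:Nsharp}
  M(q)\le N(q^\sharp)\le1+\Psi(t),
\end{equation}
whence $D(q)\le M(q)+1\le\Psi(t)+2$.

For the remaining bound we write Stein's identity as a differential
equation for the characteristic function, following Tikhomirov \cite{Ti80}.
Let $u=\sqrt q$ and $w=2\nabla u+xu$, so that $\|w\|^2=mt$. Then
$uw=\nabla q+xq$, both terms being integrable, and
$\widetilde{uw}=i(\nabla\widetilde q+\xi\widetilde q)$. Integrating along
the ray of a unit vector $\theta$ yields
\[
  |\widetilde q(r\theta)-e^{-r^2/2}|\le
  e^{-r^2/2}\int_0^re^{s^2/2}\,|\theta\cdot\widetilde{uw}(s\theta)|\,ds .
\]
We insert this in \eqref{eq:inv}, pass to polar coordinates in $V$, and use
$\int_s^\infty re^{-r^2/2}dr=e^{-s^2/2}$. The result is
\[
  D(q)\le\int\!\!\int_0^\infty|\theta\cdot\widetilde{uw}(s\theta)|\,ds\,d\theta .
\]
Put $A_\eps(\eta,\theta)=\frac12\int_\R|\hat u(\eta+s\theta)|e^{-\eps s^2/2}ds$.
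By \eqref{eq:prod}, the symmetry $\theta\mapsto-\theta$ and monotone
convergence,
\begin{equation}\label{eq:DA}
  D(q)\le\lim_{\eps\downarrow0}\iint
  A_\eps(\eta,\theta)\,|\theta\cdot\hat w(\eta)|\,d\theta\,d\eta .
\end{equation}

Bounding $|\theta\cdot\hat w|$ by $|\hat w|$ would lose a factor of order
$\sqrt n$. We introduce instead the scalar and matrix valued functions
\[
  S_\eps(\eta)=\int A_\eps(\eta,\theta)\,d\theta,\qquad
  B_\eps(\eta)=\int\Big(\theta\theta^T-\frac{\rm Id}n\Big)
  A_\eps(\eta,\theta)\,d\theta .
\]
The eigenvalues of a real symmetric matrix $B$ of trace zero are at most
$\sqrt{(n-1)/n}\,|B|$, where $|B|$ is the Hilbert--Schmidt norm. For
$z\in\mathbb C^n$ it follows that
\[
  \Big(\int A_\eps|\theta\cdot z|\,d\theta\Big)^2
  \le S_\eps\int A_\eps|\theta\cdot z|^2d\theta
  \le|z|^2\Big(\frac{S_\eps^2}n+\sqrt{\frac{n-1}n}\,S_\eps|B_\eps|\Big).
\]
By the Cauchy--Schwarz inequality, the integral in \eqref{eq:DA} is at most
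\begin{equation}\label{eq:SB}
  \|w\|\Big(\frac{\|S_\eps\|^2}n+
  \sqrt{\frac{n-1}n}\,\|S_\eps\|\,\|B_\eps\|\Big)^{1/2}.
\end{equation}

The limits of these two norms can be computed. The function
$A_\eps(\cdot,\theta)$ is the Fourier transform of
$\pi u^\sharp(x)\gamma_\eps(\theta\cdot x)$, where $\gamma_\eps$ is the
$\mathcal N(0,\eps)$ density. For $\omega=x/|x|$, the variable
$\theta\cdot\omega$ has density $b_n(1-s^2)^{(n-3)/2}\le b_n$ on $(-1,1)$,
with
\[
  b_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}\le\sqrt{\frac{n-1}{2\pi}}
\]
by log-convexity of the gamma function. As $\eps\to0$ we thus have
\begin{align*}
  \int\gamma_\eps(\theta\cdot x)\,d\theta&\to\frac{b_n}{|x|},\\
  \int\Big(\theta\theta^T-\frac{\rm Id}n\Big)\gamma_\eps(\theta\cdot x)\,d\theta
  &\to\frac{b_n}{|x|}\Big(\frac{{\rm Id}-\omega\omega^T}{n-1}-\frac{\rm Id}n\Big),
\end{align*}
and both integrals are bounded in norm by $b_n/|x|$. The last matrix in
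parentheses has norm $(n(n-1))^{-1/2}$. Let
$H=\|u^\sharp/|x|\|=\sqrt{N(q^\sharp)/m}$. Plancherel's theorem and
dominated convergence give
\[
  \|S_\eps\|\to\pi b_nH,\qquad \|B_\eps\|\to\frac{\pi b_nH}{\sqrt{n(n-1)}} .
\]
From \eqref{eq:DA}, \eqref{eq:SB} and \eqref{eq:Nsharp} we conclude that
\[
  D(q)\le\pi b_n\sqrt{\frac2n}\,H\|w\|\le\sqrt{\pi\,tN(q^\sharp)}
  \le\sqrt{\pi\,t(1+\Psi(t))}=\sqrt\pi\,\Psi(t).\qedhere
\]
\end{proof}

\begin{remark}
Since $\Psi(t)\ge t$, no bound of the form $D(q)\le C\sqrt{\J(\phi,q)}$
holds: in contrast with \eqref{eq:LS}, a linear term is unavoidable. The
ratio of the two bounds in Theorem \ref{thm:dist} tends to $1$ as
$t\to\infty$. We have not determined whether the supremum equals $\Psi(t)$
exactly.
\end{remark}

\section{Bounding the constants for a general random plane}\label{sec:const}

From now on $p$ is any target of the form \eqref{eq:target}. The letters
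$c,C$ denote positive constants which depend only on $n$, $d$ and $\alpha$
and may change from line to line. For $V,W\in G$ let
\[
  \delta(V,W)=\|P_V-P_W\|_{\rm op}\in[0,1],\qquad
  \ell(V,W)=\log\frac e{\delta(V,W)}\in[1,\infty].
\]

\begin{definition}
Let $\mu$ be a Borel probability measure on $G$. We denote by
$\kappa^p_\mu\in[0,\infty]$ the best constant in the inequality
\begin{equation}\label{eq:kappa}
  \int_G\|q_V-p_V\|_\infty\,d\mu(V)\le
  \kappa^p_\mu\Big(\sqrt{\J(p,q)}+\J(p,q)\Big),
\end{equation}
where $q$ ranges over the densities with $\J(p,q)<\infty$. We also set
\[
  L(\mu)=\sup\Big\{\iint\ell(V,W)f(V)f(W)\,d\mu(V)\,d\mu(W):\
  f\ge0,\ \int f^2d\mu=1\Big\}.
\]
\end{definition}

Taking $f=1$, and using $2f(V)f(W)\le f(V)^2+f(W)^2$, we see that
\begin{equation}\label{eq:schur}
  1\le\iint\ell\,d\mu\,d\mu\le L(\mu)\le
  \Big\|\int\ell(\cdot,W)\,d\mu(W)\Big\|_{L^\infty(\mu)} .
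\end{equation}

\begin{theorem}\label{thm:kappa}
Let $n\ge3$ and let $p$ be as in \eqref{eq:target}. For every Borel
probability measure $\mu$ on $G$,
\[
  c\,L(\mu)\le\kappa^p_\mu\le C\,L(\mu).
\]
If $L(\mu)=\infty$, then for every $\tau>0$ the left side of
\eqref{eq:kappa} is unbounded over the densities $q$ such that
$\J(p,q)\le\tau$ and $q/p$ is smooth, positive and bounded.
\end{theorem}

The proof rests on three lemmas. For real $v\in H^1(\R^n)$ define
\[
  R_v(V)=\int_V\widetilde{(v^\sharp)^2}(\xi)\,d\xi
  =\int_{V^\perp}\Big(\int_V|\hat v(\eta+\zeta)|\,d\zeta\Big)^2d\eta .
\]
The two expressions agree by \eqref{eq:prod} and Tonelli's theorem. The
first shows that $R_v$ is lower semicontinuous and that
\begin{equation}\label{eq:R}
  (2\pi)^2\|(v^2)_V\|_\infty\le\int_V|\widetilde{v^2}(\xi)|\,d\xi\le R_v(V).
\end{equation}

\begin{lemma}\label{lem:max}
If $L(\mu)<\infty$, then $\int R_v\,d\mu\le C\,L(\mu)\|\nabla v\|^2$.
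\end{lemma}

\begin{proof}
We dualize and expand a square, as in C\'ordoba's argument \cite{Co77}.
Consider Borel functions $g(V,\eta)\ge0$, $\eta\in V^\perp$, such that
$f(V)=\|g(V,\cdot)\|_{L^2(V^\perp)}$ satisfies $\int f^2d\mu=1$. Then
$(\int R_v\,d\mu)^{1/2}$ is the supremum over all such $g$ of
\[
  \int_{\R^n}|\hat v(\xi)|\int_Gg(V,Q_V\xi)\,d\mu(V)\,d\xi
  \le\|\nabla v\|\Big(\iint T\,d\mu\,d\mu\Big)^{1/2},
\]
where
\[
  T(V,W)=\int_{\R^n}g(V,Q_V\xi)\,g(W,Q_W\xi)\,\frac{d\xi}{|\xi|^2}.
\]
The Cauchy--Schwarz inequality gives $T(V,W)^2\le T'(V,W)\,T'(W,V)$, with
\[
  T'(V,W)=\int_{\R^n}g(V,Q_V\xi)^2\,
  \frac{|Q_V\xi|^{1/2}}{|Q_W\xi|^{1/2}}\,\frac{d\xi}{|\xi|^2}.
\]
Write $\xi=\eta+\zeta$ with $\eta\in V^\perp$ and $\zeta\in V$. The
integral over $\zeta$ of the weight multiplying $g(V,\eta)^2$ is homogeneous
of degree zero in $\eta$. By \eqref{eq:A1} it is at most $C\ell(V,W)$.
Hence $T(V,W)\le C\ell(V,W)f(V)f(W)$, and the claim follows.
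\end{proof}

\begin{lemma}\label{lem:energy}
If $\J(p,q)<\infty$, then $v=\sqrt q-\sqrt p$ belongs to $H^1(\R^n)$ and
$\|\nabla v\|^2\le C\,\J(p,q)$.
\end{lemma}

\begin{proof}
Let $g=\sqrt{q/p}$ and $h=g-1$. Every log-concave density satisfies a
Poincar\'e inequality ${\rm Var}_p(g)\le C\,\E_p[|\nabla g|^2]$ with a
finite constant \cite{Bo99}. Since $\E_p[g^2]=1$ and $0\le\E_p[g]\le1$,
\[
  \E_p[h^2]=2(1-\E_p[g])\le2\,{\rm Var}_p(g)\le C\,\J(p,q).
\]
Moreover $\nabla v=\sqrt p\,(\nabla h-\frac{d\alpha}2|x|^{\alpha-2}x\,h)$.
With $\rho=(1+|x|^2)^{1/2}$, it thus suffices to prove
\begin{equation}\label{eq:weight}
  \E_p[h^2\rho^{2\alpha-2}]\le C\,\E_p[h^2+|\nabla h|^2].
\end{equation}
Take $F=\rho^{\alpha-2}x$. As ${\rm div}\,F=O(\rho^{\alpha-2})$, we have
\[
  -\mathcal T_pF=d\alpha|x|^\alpha\rho^{\alpha-2}-{\rm div}\,F
  \ge\tfrac{d\alpha}2\rho^{2\alpha-2}-C .
\]
For compactly supported $h\in H^1$, integration by parts gives
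\[
  -\E_p[h^2\,\mathcal T_pF]=2\,\E_p[h\nabla h\cdot F]
  \le\tfrac{d\alpha}4\,\E_p[h^2\rho^{2\alpha-2}]
  +\tfrac4{d\alpha}\,\E_p[|\nabla h|^2].
\]
This proves \eqref{eq:weight} for such $h$. A cutoff and Fatou's lemma
remove the restriction on the support.
\end{proof}

The third lemma provides our examples. Let
$K_W=\{x\in W^\perp:|x|\le1\}$ and, for $0<\eps\le1$,
\[
  \ell_\eps(V,W)=\log\frac e{\sqrt{\eps^2+\delta(V,W)^2}} .
\]
These kernels are continuous, exceed $1/2$, and increase to $\ell$ as
$\eps\downarrow0$. Fix a smooth function $0\le\chi\le1$ which equals $1$ for
$|x|\le1$ and vanishes for $|x|\ge2$.

\begin{lemma}\label{lem:test}
Let $\nu$ be a finite nonzero Borel measure on $G$, and put
$U(W)=\int\ell_\eps(V,W)\,d\nu(V)$ and $\mathcal E=\int U\,d\nu$. There is
a nonnegative $g\in C_c^\infty(\R^n)$ with $\|g\|_{H^1}\le1$ such that, for
every $W\in G$,
\[
  g\ge c\,U(W)/\sqrt{\mathcal E}\quad\text{on a neighborhood of }K_W .
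\]
\end{lemma}

\begin{proof}
Let $r_V(x)=(\eps^2+|P_Vx|^2)^{1/2}$, $h_V=\chi\log(e/r_V)$ and
$h=\int h_V\,d\nu(V)$. These functions are smooth, and nonnegative because
$\sqrt5<e$. For $x\in K_W$ we have
$|P_Vx|=|(P_V-P_W)x|\le\delta(V,W)$. Hence $h\ge U(W)$ on $K_W$, and
$h\ge U(W)/2$ on a neighborhood of $K_W$. Since $\log(e/r)\le1/r$, we also
have $h_V+|\nabla h_V|\le C\,r_V^{-1}\,\mathbb I_{\{|x|\le2\}}$. Expanding
the square and using \eqref{eq:A2}, we get
$\|h\|_{H^1}^2\le C\mathcal E$. Take $g=h/\sqrt{C\mathcal E}$.
\end{proof}

With a real function $g$ such that $\|g\|_{H^1}\le1$ we associate the
density
\[
  q^g=\frac{(1+g^2)\,p}{1+\E_p[g^2]} .
\]
The denominator lies between $1$ and $1+\|p\|_\infty$, and
$|\nabla\sqrt{1+g^2}|\le|\nabla g|$. Therefore
\begin{equation}\label{eq:Jg}
  \J(p,q^g)\le C\|g\|_{H^1}^2 .
\end{equation}
A neighborhood of $K_W$ contains $y+K_W$ for all small $y\in W$, and $p$ is
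bounded below on $\{|x|\le2\}$. Thus, for $A\ge0$,
\begin{equation}\label{eq:peak}
  g\ge A\ \text{a.e. on a neighborhood of }K_W
  \quad\Longrightarrow\quad\|q^g_W\|_\infty\ge cA^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Note that $\|p_V\|_\infty$ is finite and does not depend on $V$. With
$v=\sqrt q-\sqrt p$ we have $q-p=2v\sqrt p+v^2$. The Cauchy--Schwarz
inequality on each fibre, together with \eqref{eq:R}, gives
\begin{equation}\label{eq:pointwise}
  \|q_V-p_V\|_\infty\le C\Big(\sqrt{R_v(V)}+R_v(V)\Big).
\end{equation}
Lemmas \ref{lem:max} and \ref{lem:energy}, Jensen's inequality and
$L(\mu)\ge1$ now yield the upper bound.

For the lower bound take $f\ge0$ with $\int f^2d\mu=1$, and apply Lemma
\ref{lem:test} to $\nu=f\mu$. We have
$\mathcal E^2=(\int Uf\,d\mu)^2\le\int U^2d\mu$. For $0<s\le1$, it follows
from \eqref{eq:Jg} and \eqref{eq:peak} that $\J(p,q^{sg})\le Cs^2$ and
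\[
  \int\|q^{sg}_W-p_W\|_\infty\,d\mu(W)
  \ge\frac{cs^2}{\mathcal E}\int U^2d\mu-C\ge cs^2\mathcal E-C .
\]
The supremum of $\mathcal E$ over $f$ and $\eps$ is $L(\mu)$. This proves
the last assertion of the theorem. With $s=1$ it also gives
$L(\mu)\le C(\kappa^p_\mu+1)$. Finally, the density $q(x)=2^np(2x)$ has
$\J(p,q)<\infty$ and $\|q_V\|_\infty=4\|p_V\|_\infty$ for all $V$. So
$\kappa^p_\mu\ge c$ for every $\mu$, and $L(\mu)\le C\kappa^p_\mu$.
\end{proof}

\begin{example}
If $\mu$ has an atom, then $\kappa^p_\mu=\infty$. On the other hand, let
$\mu$ be the law of the plane $V_s$ spanned by $e_1$ and
$e_2\cos s+e_3\sin s$, with $s$ uniform on $[0,\beta]$ and $0<\beta\le1$.
Then $\delta(V_s,V_{s'})=|\sin(s-s')|$, and \eqref{eq:schur} gives
\[
  c\log(e/\beta)\le\kappa^p_\mu\le C\log(e/\beta).
\]
Rotating a fixed plane by a small random angle thus restores the
inequality, at an exactly logarithmic price.
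\end{example}

\section{Applications}\label{sec:appl}

We first describe the sets of planes on which \eqref{eq:LS} can break down.
A Borel set $\Theta\subseteq G$ has logarithmic capacity zero, or is
\emph{polar}, if $\iint\ell\,d\nu\,d\nu=\infty$ for every probability
measure $\nu$ with $\nu(\Theta)=1$. Countable sets are polar, and polar
sets have Hausdorff dimension zero by Frostman's lemma.

\begin{corollary}\label{cor:polar}
Let $n\ge3$ and let $p$ be as in \eqref{eq:target}.
\begin{enumerate}
\item If $I(q)<\infty$, in particular if $\J(p,q)<\infty$, then $q_V$ has a
bounded continuous version for all $V\in G$ outside a polar set.
\item If $\sum_j\J(p,q_j)<\infty$, then $\|(q_j)_V-p_V\|_\infty\to0$ for
all $V\in G$ outside a polar set.
\item For every polar Borel set $\Theta\subseteq G$ and every $\tau>0$
there is a density $q$ with $\J(p,q)\le\tau$ and $\|q_V\|_\infty=\infty$
for all $V\in\Theta$.
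\end{enumerate}
\end{corollary}

\begin{proof}
A Borel set which is not polar carries a probability measure $\mu$ with
$L(\mu)<\infty$. Indeed, take $\nu$ of finite energy on this set, condition
it on $\{V:\int\ell(V,W)\,d\nu(W)\le A\}$ with $A$ large, and use
\eqref{eq:schur}. By Lemma \ref{lem:max}, the Borel set
$\{\sum_jR_{v_j}=\infty\}$ is therefore polar whenever the $v_j\in H^1$
satisfy $\sum_j\|\nabla v_j\|^2<\infty$. The single function $v=\sqrt q$,
together with \eqref{eq:R}, gives the first claim. Here $\J(p,q)<\infty$
implies $I(q)<\infty$ by Lemma \ref{lem:energy}. The choice
$v_j=\sqrt{q_j}-\sqrt p$, together with Lemma \ref{lem:energy} and
\eqref{eq:pointwise}, gives the second.

For the third we use two standard facts, found in
\cite[Section 2.1 and Appendix A.1]{FOT}. The Sobolev capacity
\[
  {\rm Cap}(K)=\inf\{\|g\|^2_{H^1}:\ g\ge1
  \text{ a.e. on an open set containing }K\},\qquad K\subseteq\R^n,
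\]
is a Choquet capacity: it is monotone, and continuous along increasing
sequences of arbitrary sets and along decreasing sequences of compact sets.
And by Choquet's theorem, a Choquet capacity on a compact metric space
assigns to a Borel set the supremum of its values on compact subsets.

Put $K_\Theta=\bigcup_{W\in\Theta}K_W$. The map $\Theta\mapsto K_\Theta$
preserves compactness and unions. By compactness of $G$ it also preserves
decreasing intersections of compact sets. Hence
$\Theta\mapsto{\rm Cap}(K_\Theta)$ is a Choquet capacity on $G$. We claim
that it vanishes on polar Borel sets. It is enough to treat a nonempty
compact polar set $\Theta$.

We follow Frostman's equilibrium argument. Let $\nu_\eps$ minimize
$\iint\ell_\eps\,d\nu\,d\nu$ among probability measures on $\Theta$, and
let $\mathcal E_\eps$ be the minimum. Moving a small mass to a point
$W\in\Theta$ shows that
$\int\ell_\eps(V,W)\,d\nu_\eps(V)\ge\mathcal E_\eps$. By Lemma
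\ref{lem:test}, ${\rm Cap}(K_\Theta)\le C/\mathcal E_\eps$. Suppose that
$A=\sup_\eps\mathcal E_\eps$ were finite. Any weak limit point $\nu$ of
$\nu_\eps$ as $\eps\to0$ would satisfy
$\iint\ell_{\eps'}\,d\nu\,d\nu\le A$ for all $\eps'$, hence
$\iint\ell\,d\nu\,d\nu\le A$. This contradicts polarity, and the claim
follows.

Given a polar Borel set $\Theta$ and $0<s\le1$, we can now choose
$g_j\ge0$ with $\|g_j\|_{H^1}\le s2^{-j}$ and $g_j\ge j$ a.e. on an open
set containing $K_\Theta$. Let $g=\sum_{j\ge1}g_j$. By \eqref{eq:Jg} and
\eqref{eq:peak}, the density $q^g$ has the required properties when $s$ is
small.
\end{proof}

Above dimension two, no choice of subspaces helps.

\begin{corollary}\label{cor:three}
Let $n\ge3$, let $p$ be as in \eqref{eq:target} and let $\tau>0$. There is
a density $q$ with $\J(p,q)\le\tau$ such that $\|q_V\|_\infty=\infty$ for
every subspace $V$ of dimension at least three.
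\end{corollary}

\begin{proof}
Let $a=n-5/2$ and $g=s\,\chi(x)|x|^{-a/2}$. Since $a<n-2$, we have
$g\in H^1$, and \eqref{eq:Jg} gives $\J(p,q^g)\le\tau$ for small $s>0$. Let
$\dim V=k\ge3$ and $y\in V$ with $0<|y|\le1/2$. Integrating only over
$\{z\in V^\perp:|z|\le|y|\}$, we get
$q^g_V(y)\ge cs^2|y|^{n-k-a}=cs^2|y|^{5/2-k}$. This tends to infinity as
$y\to0$.
\end{proof}

We end with a local form of the theorem of Sudakov \cite{Su78} and of
Diaconis and Freedman \cite{DF84} on typical projections. Let $q^{(n)}$ be
densities on $\R^n$ with $\J(\phi,q^{(n)})=o(n)$. No independence, symmetry
or convexity is assumed. Theorem \ref{thm:dist} gives
\[
  \int_G\|q^{(n)}_V-\phi_V\|_\infty\,dV\le
  \frac{1+o(1)}{2\sqrt\pi}\sqrt{\frac{\J(\phi,q^{(n)})}n}\longrightarrow0 .
\]
By Example \ref{ex:extremal}, the rate is optimal, and $o(n)$ cannot be
replaced by $tn$ for any $t>0$. By Corollary \ref{cor:three}, the statement
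is false for three-dimensional marginals, however fast $\J(\phi,q^{(n)})$
is required to tend to zero.

\appendix

\section{Bounds for two integrals}

Let $V,W\in G$ and $\delta=\delta(V,W)$. This number is the sine of the
largest principal angle between the two planes, so that
$\delta=\|Q_WP_V\|_{\rm op}=\|Q_VP_W\|_{\rm op}$. We prove that, for every
unit vector $\eta\in V^\perp$,
\begin{equation}\label{eq:A1}
  \int_V\frac{d\zeta}{|Q_W(\eta+\zeta)|^{1/2}\,(1+|\zeta|^2)}\le C\,\ell(V,W),
\end{equation}
and that, for $0<\eps\le1$,
\begin{equation}\label{eq:A2}
  \int_{|x|\le2}\frac{dx}{(\eps^2+|P_Vx|^2)^{1/2}(\eps^2+|P_Wx|^2)^{1/2}}
  \le C\,\ell_\eps(V,W).
\end{equation}
Both proofs use the fact that the integral over $\R$ of $|b+s|^{-1/2}$
against a nonnegative, nonincreasing function of $|s|$ is largest at $b=0$.

For \eqref{eq:A1} we may assume $\delta>0$. If $\delta\le1/2$ and
$\delta|\zeta|\le1/2$, then
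\[
  |Q_W(\eta+\zeta)|\ge\sqrt{1-\delta^2}-\delta|\zeta|\ge1/3 .
\]
These points contribute at most $\sqrt3\,\pi\log(1+1/(4\delta^2))$. In all
other cases $z=\delta\zeta$ satisfies $\delta^2+|z|^2\ge1/4$, so that
\[
  \frac{d\zeta}{1+|\zeta|^2}=\frac{dz}{\delta^2+|z|^2}\le\frac{5\,dz}{1+|z|^2}.
\]
Choose a unit vector $\omega\in W^\perp$ with $|P_V\omega|=\delta$, and let
$z_1$ be the coordinate of $z$ along $P_V\omega$. Then
$|Q_W(\eta+\zeta)|\ge|\omega\cdot\eta+z_1|$. After integrating out the
other coordinate, the remaining contribution is at most
\[
  5\pi\int_\R|z_1|^{-1/2}(1+z_1^2)^{-1/2}\,dz_1<\infty .
\]
This proves \eqref{eq:A1}.

For \eqref{eq:A2} it suffices, by symmetry, to integrate over the region
$|P_Vx|\le|P_Wx|$. Write $x=y+z$ with $y\in V$ and $z\in V^\perp$. Where
$|y|\ge\delta$, we bound the integrand by $(\eps^2+|y|^2)^{-1}$. This part
contributes at most
\[
  C\log\frac{\eps^2+4}{\eps^2+\delta^2}\le2C\,\ell_\eps(V,W).
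\]
Where $|y|<\delta$, we bound the integrand by $|y|^{-3/2}|P_Wx|^{-1/2}$.
Choose a unit vector $\omega\in W$ with $|Q_V\omega|=\delta$, and let $z_1$
be the coordinate of $z$ along $Q_V\omega$. Then
$|P_Wx|\ge|\omega\cdot y+\delta z_1|$, so that
$\int_{|z|\le2}|P_Wx|^{-1/2}dz\le C\delta^{-1/2}$ for every $y$. Since
$\int_{|y|<\delta}|y|^{-3/2}dy=4\pi\delta^{1/2}$, this part contributes at
most a constant. As $\ell_\eps>1/2$, \eqref{eq:A2} follows.

\end{document}
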